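# Linear Prediction Is Minimax for Every Design Exactly under Weak Cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with Gaussian noise, an arbitrary design matrix, and coefficients in a symmetric convex set $K$. We ask when estimators that are linear in the responses attain the minimax prediction risk up to a constant. Donoho, Liu, and MacGibbon proved that they do for diagonal designs and quadratically convex sets. For general designs, earlier bounds lose a logarithmic factor even when $K$ is a cube. We remove this factor: for every design and every quadratically convex set, a kernel ridge estimator is within $7\pi<22$ of minimax. We then characterize all sets with this behavior. The largest ratio $\rho(K)$ of linear to unrestricted minimax risk, over all designs, satisfies
$$\kappa(K)/4\le\rho(K)\le224\,\kappa(K)^2,$$
where $\kappa(K)$ is the weak cotype 2 constant of the dual norm. Neither exponent can be improved. We also show that the worst ratio over intersections of $m$ slabs is $\Theta(\log m)$, closing a gap left by Javanmard and Zhang, and we extend the upper bounds to random designs. The main tool is a self-similar prior that turns the Gaussian width of any linear image of the constraint set into a minimax lower bound.

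## 1 Introduction

A learner who knows that the coefficients of a regression lie in a convex set has two competing aims:

1. to attain the smallest worst-case error that this knowledge permits, and
2. to predict linearly in the responses, as ridge regression, principal component regression, and kernel methods do.

To compare them, let $K\subset\mathbb R^d$ be a *body*, by which we mean a nonempty compact convex set with $K=-K$. We observe
$$y=A\theta+\xi,\qquad \theta\in K,\qquad \xi\sim N(0,I_n),$$
and estimate $A\theta$ in squared Euclidean loss. The design $A$ is known and absorbs the noise level. Write $R(AK)$ for the minimax risk and $R_{\rm lin}(AK)$ for the minimax risk among linear estimators.

The ratio of these risks depends on the shape of $K$. It is bounded for ellipsoids [Pin80, DLM90], while for a suitably scaled $\ell_1$ ball it has order $\sqrt{d/\log d}$ [DJ94]. Donoho, Liu, and MacGibbon [DLM90] explained the difference for diagonal designs. Call $K$ *quadratically convex* if
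$$K=\{\theta:(\theta_1^2,\dots,\theta_d^2)\in\mathcal D\}\tag{1}$$
for a compact, convex, downward-closed set $\mathcal D\subset\mathbb R_{\ge0}^d$. Boxes and $\ell_p$ balls with $p\ge2$ are examples. For such sets they bounded the ratio by $1.25$.

Their proof splits the problem into independent one-dimensional problems. A general design destroys this structure: the image of a cube can be any centered zonotope. Later results handle sets without coordinate symmetry at a logarithmic price. Juditsky and Nemirovski [JN18] bound the ratio by a logarithmic factor for a class that includes all linear images of sets of the form (1). Javanmard and Zhang [JZ12] bound it by $O(\log m)$ for intersections of $m$ symmetric slabs, against a lower bound of $\Omega(\sqrt{\log m/\log\log m})$.

This leaves three questions. Is a logarithm needed for quadratically convex sets? What is the right order for polytopes? Most generally, for which bodies is
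$$\rho(K):=\sup_{A:\,AK\ne\{0\}}\frac{R_{\rm lin}(AK)}{R(AK)}$$
bounded independently of the dimension? We answer all three.

### 1.1 Results

**Theorem 1.1 (Quadratically Convex Constraints).** *Let $K$ have the form (1), and let $A$ be any matrix. Let $X$ maximize $\log\det(I+AXA^\top)$ subject to $X\succeq0$ and $\operatorname{diag}X\in\mathcal D$. Then the estimator $\hat\mu=AXA^\top(I+AXA^\top)^{-1}y$ satisfies*
$$\sup_{\theta\in K}\mathbb E\|\hat\mu-A\theta\|^2\le7\pi\,R(AK).$$

For the cube, this estimator is computable in polynomial time (Remark 4.5). At the cost of another factor of two, it suffices to rescale the columns of $A$ and run principal component regression (Corollary 4.4).

To state the characterization, define the Gaussian width and the Kolmogorov widths of a body $T$ by
$$w(T)=\mathbb E\max_{\mu\in T}\langle G,\mu\rangle,\qquad \delta_i(T)=\min_{\dim E\le i}\ \max_{\mu\in T}\operatorname{dist}(\mu,E).$$
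Here $G$ is a standard Gaussian vector and $E$ ranges over linear subspaces. Let $\kappa(K)$ be the least constant such that
$$\sqrt{i+1}\;\delta_i(BK)\le\kappa(K)\,w(BK)\qquad\text{for all matrices $B$ and integers $i\ge0$.}\tag{2}$$
Up to an absolute factor, this is the *weak cotype 2 constant* of Milman and Pisier [MP86, Pis89] for the dual norm $v\mapsto\max_{\theta\in K}\langle v,\theta\rangle$.

**Theorem 1.2 (Main Result, Characterization).** *Every body $K\neq\{0\}$ satisfies*
$$\kappa(K)/4\le\rho(K)\le224\,\kappa(K)^2.$$

Thus, over a family of constraint sets, linear estimators are minimax up to a constant for all designs if and only if the dual norms have uniformly bounded weak cotype 2 constants. The condition holds for all zonoids, whose dual norms are $L_1$ norms. It also holds for operator-norm balls of matrices, so the theorem covers trace regression under a spectral constraint with arbitrary measurements (Fact 2.4).

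**Theorem 1.3 (Polytopes and Sharpness).** *For $m\ge2$, the supremum of $R_{\rm lin}(T)/R(T)$ over bodies $T\ne\{0\}$, in any dimension, that are intersections of at most $m$ symmetric slabs is $\Theta(\log m)$. Moreover, neither exponent of $\kappa(K)$ in Theorem 1.2 can be improved.*

The upper bounds also hold for out-of-sample error.

**Theorem 1.4 (Random Design).** *Let $\nu$ be a known distribution, let $\varphi_1,\dots,\varphi_d\in L^2(\nu)$, and let $K\ne\{0\}$ be a body. Suppose every function in $\mathcal F=\{\sum_i\theta_i\varphi_i:\theta\in K\}$ is bounded by $b$ in absolute value. We observe $n$ independent pairs with $X_i\sim\nu$ and $Y_i=f(X_i)+\sigma\xi_i$, where $f\in\mathcal F$, $\sigma>0$, and $\xi_i\sim N(0,1)$ is independent of $X_i$. Let $R_n$ be the minimax risk in squared $L^2(\nu)$ loss. Then there is a positive semidefinite kernel $q$ such that $\hat f=\frac1n\sum_iY_i\,q(X_i,\cdot)$ has worst-case risk at most*
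$$8C_K\,(1+b^2/\sigma^2)\,R_n.$$
*Here $C_K=224\,\kappa(K)^2$, and one may take $C_K=7\pi$ if $K$ is quadratically convex.*

When $K$ is a box, $\mathcal F$ is a bounded-coefficient class of the kind used by Rahimi and Recht [RR08] to analyze random features. For $b=O(\sigma)$, no learner improves on the worst-case risk of a suitable kernel smoother by more than an absolute constant, whatever the features and however many there are.

**Scope.** All these results concern prediction loss. We make no claim about the more general losses treated in [JN18]. The necessity in Theorem 1.2 concerns the supremum over designs, and a body with large $\kappa$ can still behave well for a particular design.

### 1.2 Techniques

Let $T=AK$. A good linear estimator is easy to construct, so the work lies in bounding $R(T)$ from below.

**The difficulty with projections.** Cotype of the dual norm shows that $T$ has large *projections*. Standard minimax arguments need many well-separated points inside a small ball, which large *sections* would supply. Lifting a hard prior from a projection of $T$ does not suffice. The lifted points may be far apart in the discarded directions, and the estimator observes those directions too.

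**A self-similar prior.** Take independent copies $S_1,S_2,\dots$ of any random point of $T$, and set $\mu=\sum_{l\ge1}2^{-l}S_l$. Convexity gives $\mu\in T$. We also have $2\mu=S_1+\mu'$, where $\mu'$ has the law of $\mu$. The chain rule for mutual information yields
$$\mathsf I(\mu;2\mu+\xi)-\mathsf I(\mu;\mu+\xi)=\mathsf I(S_1;2\mu+\xi).$$
The left side is at most $3/2$ times the Bayes risk. The right side can only decrease when we discard part of the observation. We may therefore project after all, and we obtain
$$R(T)\ge\frac{w(\Gamma T)^2}{4\operatorname{rad}(\Gamma T)^2+3\|\Gamma\|_F^2}\qquad\text{for every matrix }\Gamma\ne0,$$
where $\operatorname{rad}$ denotes the Euclidean radius.

**Choosing the linear image.** Maximizing a log-determinant produces a number $k$ and a linear estimator of risk at most $2k$. The optimality conditions also give a matrix $\Gamma$ for which the denominator above is $O(k)$ when $k\ge1$. It remains to show $w(\Gamma T)\gtrsim k$. For quadratically convex sets we do this by Gaussian sign rounding. For general bodies we select about $k$ nearly orthogonal contact points and apply (2).

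**The converse.** Least squares has risk at most $w(T)$, whereas the linear risk is governed by Kolmogorov widths. A matrix $B$ for which (2) is nearly tight therefore gives, after rescaling, a design on which least squares beats every linear estimator by a factor of order $\kappa(K)$.

### 1.3 Related Work

The closest statistical results are [DLM90], [JZ12], and [JN18], discussed above. Donoho [Don94] proved constant-factor optimality of affine estimators for a single linear functional over any convex set. Zhang [Zha13] gave nearly minimax nonlinear estimators for $\ell_p$ balls with $p\le1$ under arbitrary designs. Neykov [Ney25] gave polynomial-time estimators that are optimal up to polylogarithmic factors for certain bodies of type 2. Type 2 is a stronger requirement than ours. The cube and the operator-norm ball have type 2 constants of order $\sqrt{\log d}$, although $\kappa$ is bounded for both.

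The minimax risk over a convex set is determined by its local metric entropy [Bir83, Ney23]. Under weak cotype 2, Banach space theory relates widths to volumes and to *global* entropy [MP86, PT89, Pis89]. Global entropy determines rates under regularity assumptions on its growth [YB99], which an arbitrary design need not satisfy. The self-similar prior avoids these assumptions.

Several ingredients are borrowed. Our comparison of information with squared error is a form of the I-MMSE relation [GSV05], and the layered prior resembles superposition coding [Cov72]. The log-determinant argument is a regularized version of the Kiefer–Wolfowitz theorem [KW60]. Sign rounding comes from the positive semidefinite Grothendieck inequality [Rie74, Nes98]. Corollary 4.4 uses the duality between correlation matrices and diagonal majorizers of small trace, which Kamath, Majid, Moitra, Mouzakis, and Ullman [KMMMU26] use to certify covariance bounds.

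**Paper roadmap.** Section 2 collects standard facts. Section 3 proves the width lower bound. Sections 4 and 5 apply it to quadratically convex sets and to general bodies. Section 6 proves sharpness, and Section 7 treats random designs.

## 2 Preliminaries

**Problem 2.1 (Estimation over a Body).** Given a body $T\subset\mathbb R^n$ and $y=\mu+\xi$ with $\mu\in T$ and $\xi\sim N(0,I)$, estimate $\mu$. The two minimax risks are
$$R(T)=\inf_{\hat\mu}\sup_{\mu\in T}\mathbb E\|\hat\mu(y)-\mu\|^2,\qquad R_{\rm lin}(T)=\inf_H\sup_{\mu\in T}\Big(\|(I-H)\mu\|^2+\|H\|_F^2\Big).$$

Bodies may have empty interior. We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{rad}(T)=\max_{\mu\in T}\|\mu\|$. Logarithms are natural. The case $T=\{0\}$ is trivial and is excluded below.

### 2.1 Information

**Fact 2.2 (Correlation Requires Information; cf. [RZ16]).** *Let $G$ be a standard Gaussian vector, let $Z$ be a random element, and let $U$ be a square-integrable vector-valued function of $Z$. Then*
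$$(\mathbb E\langle G,U\rangle)^2\le2\,\mathsf I(G;Z)\;\mathbb E\|U\|^2 .$$

*Proof.* A distribution with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to $N(0,I)$. This follows from the Donsker–Varadhan inequality with the test function $\langle v,\cdot\rangle$. Hence $\mathsf I(G;Z)\ge\frac12\mathbb E\|\mathbb E[G\mid Z]\|^2$. Now apply Cauchy–Schwarz to $\mathbb E\langle G,U\rangle=\mathbb E\langle\mathbb E[G\mid Z],U\rangle$. ∎

### 2.2 Two Elementary Risk Bounds

**Fact 2.3.** *Let $T$ be a body.*

1. *Euclidean projection of $y$ onto $T$ has risk at most $w(T)$ at every $\mu\in T$.*
2. *For every $i\ge0$, we have $R_{\rm lin}(T)\ge\frac14\min\{i+1,\delta_i(T)^2\}$.*

*Proof.* The projection $\hat\mu$ satisfies $\langle y-\hat\mu,\mu-\hat\mu\rangle\le0$, that is, $\|\hat\mu-\mu\|^2\le\langle\xi,\hat\mu-\mu\rangle$. Taking expectations proves the first part.

For the second, suppose $\|H\|_F^2<(i+1)/4$. Then $\|Hv\|\le\|v\|/2$ on a subspace of codimension at most $i$. Hence $I-H$ has at most $i$ singular values below $1/2$. If $E$ is the span of the corresponding right singular vectors, then $\|(I-H)\mu\|\ge\frac12\operatorname{dist}(\mu,E)$ for all $\mu$. ∎

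### 2.3 Type and Cotype

We use the following standard facts only to bound $\kappa$ in examples. Here $C_2$ and $T_2$ denote the Gaussian cotype 2 and type 2 constants.

**Fact 2.4 ([Pis89, TJ74, TJ89]).** *Let $\mathcal X$ be the normed space with unit ball $K$.*

1. *$\kappa(K)=O(C_2(\mathcal X^*))$, and $C_2(\mathcal X^*)\le T_2(\mathcal X)$.*
2. *Subspaces of $L_1$ and of the trace class have $C_2=O(1)$.*
3. *Subspaces of $\ell_\infty^m$ have $T_2=O(\sqrt{\log 2m})$.*

## 3 A Minimax Lower Bound from Linear Images

For a body $T\subset\mathbb R^n$, define
$$L(T):=\sup_{\Gamma\ne0}\frac{w(\Gamma T)^2}{4\operatorname{rad}(\Gamma T)^2+3\|\Gamma\|_F^2},$$
where $\Gamma$ ranges over matrices with $n$ columns.

**Theorem 3.1 (Width Lower Bound).** *Every body satisfies $R(T)\ge L(T)$.*

The proof rests on the following property of self-similar priors.

**Lemma 3.2 (Main Lemma).** *Let $G_1,G_2,\dots$ be i.i.d. random vectors, let $s$ be a bounded measurable map into $\mathbb R^n$, and set $\mu=\sum_{l\ge1}2^{-l}s(G_l)$. Let $\xi\sim N(0,I)$ be independent of the $G_l$. Then*
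$$\mathsf I(G_1;2\mu+\xi)\le\tfrac32\,\mathbb E\big\|\mu-\mathbb E[\mu\mid\mu+\xi]\big\|^2 .$$

We first deduce the theorem.

*Proof of Theorem 3.1.* Fix $\Gamma\in\mathbb R^{j\times n}$. For $g\in\mathbb R^j$, let $s(g)$ be the point of least norm among the maximizers of $\langle g,\Gamma x\rangle$ over $x\in T$. This map is odd because $T$ is symmetric. It is measurable because it is the pointwise limit, as $N\to\infty$, of the projections of $N\Gamma^\top g$ onto $T$.

Take $G_l\sim N(0,I_j)$ and define $\mu$ as in Lemma 3.2. Since $T$ is closed and convex, $\mu\in T$. The Bayes risk of this prior is at most $R(T)$, so
$$\mathsf I(G_1;2\mu+\xi)\le\tfrac32R(T).$$
The vectors $s(G_l)$ are independent and centered. Therefore
$$\mathbb E\langle G_1,2\Gamma\mu\rangle=w(\Gamma T),\qquad \mathbb E\|2\Gamma\mu\|^2=\sum_{l\ge0}4^{-l}\,\mathbb E\|\Gamma s(G_1)\|^2\le\tfrac43\operatorname{rad}(\Gamma T)^2.\tag{3}$$
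Applying Fact 2.2 with $Z=2\mu+\xi$ and $U=\Gamma Z$ gives
$$w(\Gamma T)^2\le3R(T)\Big(\tfrac43\operatorname{rad}(\Gamma T)^2+\|\Gamma\|_F^2\Big),$$
as required. ∎

### 3.1 Proof of the Main Lemma

All mutual informations below are finite because $\mu$ is bounded.

**Removing the first layer.** Write $2\mu=s(G_1)+\mu'$, where $\mu'=\sum_{l\ge1}2^{-l}s(G_{l+1})$. The vector $\mu'$ is independent of $G_1$ and has the law of $\mu$. The observation $Z=2\mu+\xi$ depends on $(G_1,\mu')$ only through $\mu$. Hence
$$\mathsf I(\mu;Z)=\mathsf I(G_1,\mu';Z)=\mathsf I(G_1;Z)+\mathsf I(\mu';Z\mid G_1).$$
Given $G_1$, observing $Z$ is equivalent to observing $\mu'+\xi$. Thus
$$\mathsf I(G_1;Z)=\mathsf I(\mu;2\mu+\xi)-\mathsf I(\mu;\mu+\xi).\tag{4}$$

**Bounding the increment.** Let $y_1=\mu+\xi_1$ and $y_2=\sqrt3\,\mu+\xi_2$, with independent standard Gaussian noises. The orthogonal change of variables
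$$(y_1,y_2)\mapsto\Big(\frac{y_1+\sqrt3\,y_2}{2},\ \frac{\sqrt3\,y_1-y_2}{2}\Big)$$
produces $2\mu$ plus standard Gaussian noise, together with an independent noise vector. So $\mathsf I(\mu;y_1,y_2)=\mathsf I(\mu;2\mu+\xi)$, and the right side of (4) equals $\mathsf I(\mu;y_2\mid y_1)$.

Set $\bar\mu=\mathbb E[\mu\mid y_1]$. Mutual information is at most the average relative entropy of the conditional output law with respect to any fixed reference law. Applying this conditionally on $y_1$ gives
$$\mathsf I(\mu;y_2\mid y_1)\le\mathbb E\,\mathrm{KL}\big(N(\sqrt3\,\mu,I)\,\big\|\,N(\sqrt3\,\bar\mu,I)\big)=\tfrac32\,\mathbb E\|\mu-\bar\mu\|^2 .$$
This proves the lemma. ∎

## 4 Estimation under Quadratically Convex Constraints

In this section we prove Theorem 1.1. We describe the estimator in a general form that Section 5 also uses.

### 4.1 The Log-Determinant Estimator

> **Algorithm 4.1 (Log-Determinant Estimator).**
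>
> **Input:** An observation $y$, and a compact convex set $\mathcal C$ of positive semidefinite matrices that contains $\mu\mu^\top$ for every $\mu\in T$.
>
> **Output:** An estimate of $\mu$.
>
> **Operations:**
> 1. Find $P\in\mathcal C$ maximizing $\log\det(I+P)$.
> 2. Set $W=(I+P)^{-1}$, $H=I-W=PW$, and $k=\operatorname{tr}H$.
> 3. Return $Hy$.

The matrices $P,W,H$ commute, and $0\preceq W,H\preceq I$.

**Lemma 4.2 (Risk of the Estimator).** *We have*
$$\operatorname{tr}(WQ)\le k\qquad\text{for every }Q\in\mathcal C.\tag{5}$$
*In particular, $\mu^\top W\mu\le k$ on $T$, and $k>0$. If $y$ has mean $\mu\in T$ and covariance at most $I$, then $\mathbb E\|Hy-\mu\|^2\le2k$.*

*Proof.* The derivative of the objective at $P$ in the direction $Q-P$ is $\operatorname{tr}(WQ)-k$. It is nonpositive by optimality, which proves (5). The squared bias is $\|W\mu\|^2\le\mu^\top W\mu\le k$. The variance is at most $\operatorname{tr}H^2\le k$. ∎

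### 4.2 Proof of Theorem 1.1

Let $T=AK$ with $K$ as in (1), and take
$$\mathcal C=\{AXA^\top:X\succeq0,\ \operatorname{diag}X\in\mathcal D\}.$$
Choosing $X=\theta\theta^\top$ shows that this is a valid input to Algorithm 4.1. The theorem follows from Lemma 4.2, Theorem 3.1, and the next bound.

**Proposition 4.3.** *For this choice of $\mathcal C$, we have $2k\le7\pi L(T)$.*

*Proof.* Write $P=AXA^\top$ with $X$ feasible, and set $\Gamma=P^{1/2}W$. Then $\Gamma^\top\Gamma=WH$ is dominated by both $W$ and $H$. By Lemma 4.2,
$$\operatorname{rad}(\Gamma T)^2\le k,\qquad\|\Gamma\|_F^2\le k.$$

Let $g\sim N(0,X)$. For a standard Gaussian $G$, the vectors $\Gamma^\top G$ and $WAg$ have the same law. Define $\theta(g)$ by $\theta_i(g)=\sqrt{X_{ii}}\operatorname{sign}(g_i)$. This point lies in $K$ because $\operatorname{diag}X\in\mathcal D$. Regressing $g_l$ on $g_i$ gives
$$\mathbb E[\theta_i(g)\,g_l]=\sqrt{2/\pi}\;X_{il},$$
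where both sides vanish if $X_{ii}=0$. Consequently,
$$w(\Gamma T)=\mathbb E\max_{\theta\in K}\langle WAg,A\theta\rangle\ge\mathbb E\langle WAg,A\theta(g)\rangle=\sqrt{2/\pi}\,\operatorname{tr}(WP)=\sqrt{2/\pi}\;k .$$
Thus $L(T)\ge(2/\pi)k^2/(7k)$. ∎

### 4.3 Consequences for the Cube

The next result shows that the cube is as hard, up to a constant, as an axis-parallel ellipsoid that contains it.

**Corollary 4.4 (Rescaled Principal Components).** *Let $K=[-1,1]^d$, and suppose $A$ has no zero column. There is a positive diagonal matrix $\Lambda$ with $K\subseteq\mathcal E:=\{\theta:\theta^\top\Lambda\theta\le k\}$ and the following property. Let $\Pi$ project onto the left singular vectors of $A\Lambda^{-1/2}$ with singular value above $\sqrt2$. Then*
$$\sup_{\theta\in\mathcal E}\mathbb E\|\Pi y-A\theta\|^2\le14\pi\,R(AK).$$

*Proof.* For symmetric $M$, semidefinite duality gives
$$\max\{\operatorname{tr}(MX):X\succeq0,\ \operatorname{diag}X=\mathbf 1\}=\min\{\operatorname{tr}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq M\};$$
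see [KMMMU26, Section 2.5]. Apply this to $M=A^\top WA$. By (5), we obtain a diagonal $\Lambda\succeq A^\top WA$ with $\operatorname{tr}\Lambda\le k$. Its diagonal is positive, and $K\subseteq\mathcal E$.

Put $B=A\Lambda^{-1/2}$. Then $B^\top WB\preceq I$, which is equivalent to $BB^\top\preceq I+P$. The rank of $\Pi$ is therefore at most the number of eigenvalues of $P$ above $1$. Each such eigenvalue contributes more than $1/2$ to $k$, so the variance is at most $2k$. On $\mathcal E$, the squared bias is at most $2\,\theta^\top\Lambda\theta\le2k$. Finally, $4k\le14\pi R(AK)$ by Proposition 4.3 and Theorem 3.1. ∎

**Remark 4.5 (Computation).** For the cube and rational $A$, Step 1 is a convex program. It can be solved to additive accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$. Exact optimality enters only through (5). If (5) holds with $(1+\varepsilon)k$ on the right, the proof of Theorem 1.1 gives the factor $7\pi(1+\varepsilon)^2$.

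An approximate maximizer satisfies this relaxed condition. Indeed, suppose $\Delta:=\operatorname{tr}(WQ)-k\ge\varepsilon k$ for some $Q\in\mathcal C$, where $0<\varepsilon\le1$. The matrix $Z=W^{1/2}(Q-P)W^{1/2}$ satisfies $Z\succeq-I$ and $\|Z\|_F\le2k+\Delta\le3\Delta/\varepsilon$. Moving a fraction $t\le1/2$ of the way toward $Q$ increases the objective by
$$\log\det(I+tZ)\ge t\Delta-9t^2\Delta^2/\varepsilon^2 .$$
At $t=\min\{1/2,\varepsilon^2/(18\Delta)\}$, this is at least $\min\{\varepsilon k/4,\varepsilon^2/36\}$. Since $k\ge1-1/\det(I+P)$, polynomially many bits of accuracy suffice.

## 5 The Characterization for General Bodies

We now prove Theorem 1.2. Let $T=AK$, and run Algorithm 4.1 with
$$\mathcal C=\operatorname{conv}\{\mu\mu^\top:\mu\in T\}.$$
We do not claim that this program is efficiently solvable for every body.

### 5.1 Nearly Orthogonal Contact Points

**Lemma 5.1.** *For every integer $j\ge1$, there are points $\mu_1,\dots,\mu_j\in T$ and a matrix $\Gamma$ such that $\operatorname{rad}(\Gamma T)^2\le k$, $\|\Gamma\|_F^2\le j$, and the vectors $x_l=\Gamma\mu_l$ satisfy*
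$$\|x_l\|^2=k,\qquad\sum_{l\ne l'}\langle x_l,x_{l'}\rangle^2\le j(j-1)k.$$

*Proof.* Write $P=\mathbb E\,\mu\mu^\top$ for a finitely supported random point $\mu\in T$, and set $x=W^{1/2}\mu$. Then $\mathbb E\,xx^\top=H$. Lemma 4.2 gives $\|x\|^2\le k$, while $\mathbb E\|x\|^2=k$. So $\|x\|^2=k$ almost surely.

Independent copies satisfy $\mathbb E\langle x,x'\rangle^2=\operatorname{tr}H^2\le k$. Some realization $x_l=W^{1/2}\mu_l$ of $j$ independent copies therefore has the two displayed properties. Let $\Pi$ project onto the span of these vectors, and take $\Gamma=\Pi W^{1/2}$. Then $\Gamma\mu_l=x_l$ and $\|\Gamma\|_F^2=\operatorname{tr}(\Pi W)\le j$. The radius bound follows from Lemma 4.2. ∎

**Proposition 5.2.** *We have $2k\le224\,\kappa(K)^2L(T)$.*

*Proof.* Apply Lemma 5.1 with $j=\lceil k\rceil$, and put $i=\lfloor j/8\rfloor$. The matrix $M=\sum_lx_lx_l^\top$ has trace $jk$, and
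$$\|M\|_F^2\le jk^2+j(j-1)k\le2jk^2 .$$
Every orthogonal projection $Q$ of rank at most $i$ therefore satisfies
$$\sum_l\|Qx_l\|^2=\operatorname{tr}(QM)\le\sqrt{2ij}\;k\le jk/2 .$$
Hence $\|(I-Q)x_l\|^2\ge k/2$ for some $l$. This proves $\delta_i(\Gamma T)^2\ge k/2$.

Applying (2) with $B=\Gamma A$ and using $i+1\ge j/8$, we obtain
$$w(\Gamma T)^2\ge\frac{jk}{16\,\kappa(K)^2}.$$
Since $4\operatorname{rad}(\Gamma T)^2+3\|\Gamma\|_F^2\le7j$, it follows that $L(T)\ge k/(112\,\kappa(K)^2)$. ∎

### 5.2 Proof of Theorem 1.2

For every design, Lemma 4.2, Proposition 5.2, and Theorem 3.1 give
$$R_{\rm lin}(AK)\le2k\le224\,\kappa(K)^2R(AK).$$

For the converse, fix $B$ and $i$ with $\delta_i(BK)>0$. The ratio $\sqrt{i+1}\,\delta_i(BK)/w(BK)$ does not change when $B$ is rescaled, so we may assume $\delta_i(BK)^2=i+1$. Both parts of Fact 2.3 then yield
$$\rho(K)\ge\frac{R_{\rm lin}(BK)}{R(BK)}\ge\frac{i+1}{4\,w(BK)}=\frac{\sqrt{i+1}\;\delta_i(BK)}{4\,w(BK)}.$$
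Taking the supremum over $B$ and $i$ gives $\rho(K)\ge\kappa(K)/4$. ∎

## 6 Lower Bound for Polytopes and Sharpness

In this section we prove Theorem 1.3. A body $T$ defined by $m$ slabs is the unit ball of a space that embeds isometrically in $\ell_\infty^m$. Fact 2.4 gives $\kappa(T)=O(\sqrt{\log m})$, so Theorem 1.2 recovers the $O(\log m)$ upper bound of [JZ12]. It remains to construct a matching example and to check the exponents.

### 6.1 The Hard Polytope

For $t>0$, write $\|x\|_{(t)}=\min\{\|u\|_1+t\|v\|:x=u+v\}$. We use two published results.

**Fact 6.1 (Montgomery-Smith [MS90]).** *There is an absolute constant $c\ge2$ such that, for all nonzero $x\in\mathbb R^N$, all $t>0$, and uniformly random $a\in\{\pm1\}^N$,*
$$\Pr\big[\langle a,x\rangle>\|x\|_{(t)}/c\big]\ge e^{-ct^2}/c .$$

**Fact 6.2 (Haussler–Welzl [HW87]).** *For $0<p<1/2$, there is a subset of $\{\pm1\}^N$ of size $O((N/p)\log(N/p))$ that meets every open halfspace containing at least a fraction $p$ of $\{\pm1\}^N$.*

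**Construction.** Let $t\ge2$, $N=\lceil t^6\rceil$, and $p=e^{-ct^2}/c$. Take the set $\mathcal S$ from Fact 6.2, so that $|\mathcal S|\le e^{O(t^2)}$. Define
$$T=\{x\in\mathbb R^N:|\langle a,x\rangle|\le\sqrt N\ \text{ for all }a\in\mathcal S\}.$$
If $\|x\|_{(t)}\ge c\sqrt N$, then Fact 6.1 shows that the halfspace $\{a:\langle a,x\rangle>\sqrt N\}$ has measure at least $p$. It therefore meets $\mathcal S$, and $x\notin T$. So $T$ is a body, and every $x\in T$ can be written as
$$x=u+v,\qquad\|u\|_1\le c\sqrt N,\qquad\|v\|\le c\sqrt N/t.\tag{6}$$

**Linear risk.** The body $T$ contains $\sqrt N e_1,\dots,\sqrt N e_N$. Averaged over these points, the risk of a linear estimator is
$$\|I-H\|_F^2+\|H\|_F^2\ge N/2 .$$

**Nonlinear risk.** Let $\Phi$ be Euclidean projection onto the $\ell_1$ ball of radius $c\sqrt N$. This ball has Gaussian width at most $c\sqrt{2N\log2N}$. Since $\Phi$ is $1$-Lipschitz, (6) gives
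$$\|\Phi(x+\xi)-x\|\le2\|v\|+\|\Phi(u+\xi)-u\|.$$
By the first part of Fact 2.3,
$$R(T)\le8c^2N/t^2+2c\sqrt{2N\log2N}=O(N/t^2).$$

Thus $R_{\rm lin}(T)/R(T)=\Omega(t^2)$. For large $m$, take $t$ to be a small constant multiple of $\sqrt{\log m}$, so that $|\mathcal S|\le m$. This proves the $\Omega(\log m)$ bound. For bounded $m$ it is trivial, because the ratio is at least one.

### 6.2 The Two Exponents

The polytopes above have $\rho(T)=\Omega(\log m)$ and $\kappa(T)^2=O(\log m)$. So the exponent $2$ in Theorem 1.2 cannot be lowered. For the other exponent we need a bound in terms of the dimension.

**Lemma 6.3.** *Every body $K\ne\{0\}$ in $\mathbb R^d$ satisfies $\rho(K)\le15\pi\lceil\sqrt d\,\rceil$.*

*Proof.* Use the notation of Section 5, and note that $k\le\operatorname{rank}P\le d$. Apply Lemma 5.1 with $j=\lceil\sqrt k\,\rceil$, and consider the body
$$T'=\Big\{\frac1j\sum_{l=1}^jz_l\mu_l:z\in[-1,1]^j\Big\}\subseteq T.$$
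We have $w(\Gamma T')=\frac1j\sum_l\mathbb E|\langle G,x_l\rangle|=\sqrt{2k/\pi}$.

Since $j(j-1)\le2k$, the Gram matrix of the $x_l$ has operator norm at most $k+\sqrt{j(j-1)k}\le3k$. Hence $\operatorname{rad}(\Gamma T')^2\le3k/j\le3j$. Theorem 3.1 now gives
$$R(T)\ge R(T')\ge\frac{2k}{15\pi j},$$
while $R_{\rm lin}(T)\le2k$. ∎

Let $K$ be the unit $\ell_1$ ball in $\mathbb R^d$. Averaging over its vertices gives $\delta_i(K)^2\ge1-i/d$, and $w(K)\le\sqrt{2\log2d}$. Taking $i=\lfloor d/2\rfloor$ in (2) shows that $\kappa(K)=\Omega(\sqrt{d/\log 2d})$. Lemma 6.3 gives $\rho(K)=O(\sqrt d)$, so the exponent $1$ cannot be raised. This completes the proof of Theorem 1.3. ∎

## 7 Random Designs

We finish with the proof of Theorem 1.4. Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis for the span of the $\varphi_i$ in $L^2(\nu)$, and put $\tau^2=(\sigma^2+b^2)/n$. Write each $f\in\mathcal F$ as $f=\tau\langle\mu,\psi\rangle$. The possible vectors $\mu$ form a linear image $T$ of $K$. Let $H$ and $k$ come from Algorithm 4.1, with $\mathcal C$ chosen as in Section 4.2 or Section 5. By Propositions 4.3 and 5.2,
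$$2k\le C_K\,L(T).\tag{7}$$

**Upper bound.** The statistic $z=\frac1{n\tau}\sum_iY_i\psi(X_i)$ has mean $\mu$. Its covariance is at most
$$\frac1{n\tau^2}\,\mathbb E\big[(f(X_1)^2+\sigma^2)\,\psi(X_1)\psi(X_1)^\top\big]\preceq I.$$
Take $q(x,x')=\psi(x)^\top H\psi(x')$, so that $\hat f=\tau\langle Hz,\psi\rangle$. By Lemma 4.2, the risk of $\hat f$ is at most $2k\tau^2$.

**Lower bound.** Fix $\Gamma\ne0$. Draw $\mu$ from the prior in the proof of Theorem 3.1, and let $f=\tau\langle\mu,\psi\rangle$. Take $n+1$ independent covariates $\mathbf X=(X_1,\dots,X_{n+1})$, and set
$$Y_i=f(X_i)+\sigma\xi_i,\qquad Y_i'=2f(X_i)+\sigma\xi_i .$$
Conditionally on $\mathbf X$, the vector $(f(X_i)/\sigma)_i$ has the form required by Lemma 3.2. Since $G_1$ is independent of $\mathbf X$,
$$\mathsf I(G_1;\mathbf X,Y')\le\frac3{2\sigma^2}\sum_{i=1}^{n+1}\mathbb E\operatorname{Var}\big(f(X_i)\mid\mathbf X,Y\big)\le\frac{3(n+1)}{2\sigma^2}\,R_n .$$
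For the last inequality, predict $f(X_i)$ by running any $n$-sample estimator on the other pairs. Its expected squared error at $X_i$ is its $L^2(\nu)$ risk, and the posterior mean does at least as well.

Let $z'=\frac1{(n+1)\tau}\sum_iY_i'\psi(X_i)$. Given all the $G_l$, this vector has mean $2\mu$ and covariance at most
$$\frac{4b^2+\sigma^2}{(n+1)\tau^2}\,I\preceq4I.$$
Apply Fact 2.2 with $U=\Gamma z'$, and use (3):
$$w(\Gamma T)^2\le\frac{3(n+1)R_n}{\sigma^2}\Big(\tfrac43\operatorname{rad}(\Gamma T)^2+4\|\Gamma\|_F^2\Big)\le\frac{8nR_n}{\sigma^2}\Big(4\operatorname{rad}(\Gamma T)^2+3\|\Gamma\|_F^2\Big).$$
Thus $L(T)\le8nR_n/\sigma^2$. Combining this with (7) gives $2k\tau^2\le8C_K(1+b^2/\sigma^2)R_n$. ∎

**AI Disclosure.** The proofs and text of this manuscript were produced by an AI system.
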